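\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\pr}{pr}

\title{How Much Symmetry Must the Padding of an\\ Equivariant Residual Flow Carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual flows become universal when their input is padded with zeros. For a flow that is equivariant to a finite group $G$, one must also decide how $G$ acts on the new coordinates. Bose, Brubaker and Kobyzev let it act trivially. We show that equivariant layers are then not universal, even for maps of distortion arbitrarily close to one. A second copy of the input repairs this, but its non-invariant part grows with the data. Our main result is that the non-invariant part of the padding can be fixed once and for all. With at most $\log_2|G|+2$ regular representations, and otherwise only invariant coordinates, $G$-residual flows exactly represent every equivariant bi-Lipschitz map of every representation of $G$. For each input space, the depth is bounded in terms of the bi-Lipschitz constant. For abelian groups we determine exactly which types of padding are universal. By the Borsuk--Ulam theorem, such a padding cannot store a large input. The proof rests instead on a connectivity theorem for spaces of Lipschitz isovariant maps.
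\end{abstract}

\section{Introduction}

A residual flow is a composition of maps $y\mapsto y+h(y)$ with $\Lip(h)<1$ \cite{behrmann}. Such flows cannot express every invertible map, and the usual remedy is to append zeros to the input \cite{dupont,zhang}. The extra coordinates serve as memory: the flow writes the desired displacement into them, applies it, and erases it.

Bose, Brubaker and Kobyzev \cite{bose} introduced $G$-residual flows, in which every layer is equivariant to a group $G$. Their Theorem~3 asserts universality for a padding on which $G$ acts trivially. This is an attractive choice, since invariant features are the simplest kind. However, their argument checks equivariance only for the composite map, on padded inputs. The first layer of the construction writes a multiple of $\phi(x)-x$ into the padding, where $\phi$ is the target. That quantity is equivariant rather than invariant, so the layer is not a $G$-residual layer.

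The direct repair is to pad the input space $V$ with a second copy of $V$. Indeed, any method that stores the input needs a padding whose non-invariant part grows with $V$. If an involution $g$ has a larger $(-1)$-eigenspace in $V$ than in the padding, then by the Borsuk--Ulam theorem every continuous equivariant map from $V$ to the padding identifies some pair $x\neq gx$. We ask whether this growth is a feature of the method or of the problem. How much symmetry must the padding carry?

\xhdr{Present work} We show that some symmetry is needed, and that a sufficient amount depends on the group alone. Our contributions are the following.
\begin{itemize}
\item We give two obstructions to universality, a degree and a winding number. Each rules out invariant padding of any dimension (Theorem~\ref{thm:no}).
\item We prove that Lipschitz maps $V\to V\oplus W$ which keep the points of each orbit uniformly apart form a connected space, under a condition on $W$ that does not involve $V$ (Theorem~\ref{thm:conn}).
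\item We deduce that one fixed $W$, together with $2\dim V$ invariant coordinates, makes $G$-residual flows exactly universal on every $V$ (Theorem~\ref{thm:main}). For abelian groups, this characterizes the universal types of padding (Corollary~\ref{cor:abelian}).
\end{itemize}
For example, let $C_4$ rotate $32\times32$ colour images. A copy of the input has $2304$ non-invariant coordinates. We show that $8$ suffice, at this or any other resolution, and that $0$ do not.

\section{Background and Preliminaries}

\subsection{Representations}
Throughout, $G$ is a nontrivial finite group, and representations are real, orthogonal and finite-dimensional. We write $V^H$ and $V^g$ for the subspaces fixed by a subgroup $H$ and an element $g$. We write $V_H$ for the orthogonal complement of $V^H$, and $G_x$ for the stabilizer of $x$. The notation $H<K$ means strict inclusion. Let $\ell\le\log_2|G|$ be the largest number of strict inclusions in a chain of subgroups of $G$.

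\begin{definition}
The \emph{separation} of a representation $W$ is
\[
\sep(W)=\min_{H<K\le G}\big(\dim W^H-\dim W^K\big).
\]
\end{definition}
Clearly $\sep(W^{\oplus k})=k\sep(W)$. The regular representation has $\sep(\R[G])\geq1$, because $\dim\R[G]^H=[G:H]$. A padding summand written $\R^m$ always carries the trivial action.

\subsection{$G$-Residual Flows and Padding}
Following \cite{bose}, a \emph{$G$-residual layer} on a representation $Y$ is a map $\mathrm{id}+h$, where $h:Y\to Y$ is equivariant and $\Lip(h)<1$. A \emph{$G$-residual flow} is a finite composition of such layers.

\begin{definition}
Let $V$ and $P$ be representations. A $G$-residual flow $\psi$ on $V\oplus P$ \emph{represents} $\phi:V\to V$ with \emph{padding} $P$ if $\psi(x,0)=(\phi(x),0)$ for all $x\in V$.
\end{definition}

A map is $L$-bi-Lipschitz if it changes all distances by factors in $[1/L,L]$. Every layer is equivariant and bi-Lipschitz, hence so is every represented map. The equivariant bi-Lipschitz maps are therefore the largest possible class of targets.

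\section{Obstructions to Universality}

Both obstructions arise when the padding fails to distinguish two nested subgroups.

\begin{theorem}\label{thm:no}
Let $H<K\le G$ and suppose $P^H=P^K$. Put $U=V^H\cap V_K$, and let $\psi$ be a $G$-residual flow on $V\oplus P$ with $T$ layers.
\begin{enumerate}
\item[(a)] If $A:V\to V$ is equivariant and orthogonal with $\det(A|_U)=-1$, then $|\psi(x,0)-(Ax,0)|\ge1$ for some unit vector $x$.
\item[(b)] Let $G$ act on $V=\mathbb C$ by a character that is trivial on $H$ but not on $K$. For $\varepsilon>0$, the map
\[
\phi_\varepsilon(x)=e^{\mathrm i\varepsilon\log(1+|x|^2)}x
\]
is an equivariant $(1+2\varepsilon)$-bi-Lipschitz diffeomorphism. If $\psi(x,0)=(\phi_\varepsilon(x),0)$ for $|x|\le R$, then $T\ge\frac{\varepsilon}{\pi}\log(1+R^2)$. In particular, no flow represents $\phi_\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y=V\oplus P$, so that $Y^H=Y^K\oplus U$. For each layer, $h$ preserves $Y^H$ and $Y^K$. Thus for $y_0\in Y^K$ and $0\ne u\in U$,
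\begin{equation}\label{eq:angle}
|\pr_U h(y_0+u)|=|\pr_U(h(y_0+u)-h(y_0))|<|u|.
\end{equation}
(a) By \eqref{eq:angle}, each layer moves the $U$-component along a segment that misses $0$. So on the unit sphere of $U$, the map $x\mapsto\pr_U\psi(x,0)$ is homotopic to the inclusion in $U\setminus\{0\}$. If the error were always below $1$, it would also be homotopic to $A$, which has degree $-1$.

(b) Differentiation gives $\|D\phi_{\pm\varepsilon}\|\le1+2\varepsilon$, and $\phi_{-\varepsilon}$ inverts $\phi_\varepsilon$. Here $U=\mathbb C$. By \eqref{eq:angle}, the function $\pr_U\psi(r,0)/r$ on $(0,R]$ is a product of $T$ continuous functions with positive real part. It therefore has a continuous argument bounded in absolute value by $T\pi/2$. This argument differs from $\varepsilon\log(1+r^2)$ by a constant.
\end{proof}

Invariant padding satisfies the hypothesis for every pair $H<K$. Hence \cite[Theorem~3]{bose} fails when the layers are required to be equivariant, as they are in the definition of a $G$-residual flow. For images under $C_4$, take $H=C_2$ and $K=C_4$, and let $A$ negate one image that changes sign under a quarter turn while fixing its orthogonal complement. Part (b) shows that restricting to targets equivariantly isotopic to the identity does not help.

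\section{Existence of Isovariant Homotopies}\label{sec:iso}

Invariant coordinates can record which orbit a point lies in. The other coordinates then only need to keep the points of each orbit apart. An equivariant map that does this is called \emph{isovariant}, and we need a uniform version of the notion.

Fix representations $V$ and $W$. Put $V'=V\oplus W$, and let $\iota:V\to V'$ be the inclusion. To obtain uniform depth bounds we work with families of maps. Fix an index set $\Lambda$, and let $\LL$ be the vector space of maps $f:\Lambda\times V\to V'$ that are Lipschitz in the second variable with a common constant. We suppress the index and write $f(x)$. \emph{All constants are required to be independent of the index.} The group acts on $\LL$ by $(g\cdot f)(x)=gf(g^{-1}x)$, so $\LL^K$ consists of the $K$-equivariant maps.

\begin{definition}
For $K\le G$, let $I_K$ be the set of $f\in\LL^K$ for which there is $c>0$ with
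\begin{equation}\label{eq:iso}
|(1-g)f(x)|\ge c\,|(1-g)x|\qquad(g\in K,\ x\in V).
\end{equation}
If $K$ is normal in $N\le G$, put $I_K^N=I_K\cap\LL^N$.
\end{definition}

Every $I_K^N$ contains $\iota$. A map from a compact polyhedron to $\LL$ is \emph{piecewise linear} (PL) if it is affine on the simplices of some triangulation. Let $\nu(K)$ be the largest number of strict inclusions in a chain of subgroups from $K$ to $G$.

\begin{theorem}\label{thm:conn}
Suppose $\sep(W)\ge\ell+2$, and let $K$ be normal in $N\le G$. Every PL map from a sphere of dimension at most $\nu(K)$ into $I_K^N$ extends to a PL map from the ball into $I_K^N$. In particular, any two elements of $I_G$ are joined by a polygonal path in $I_G$.
\end{theorem}

\begin{proof}[Proof sketch]
The complete proof is in Appendices~\ref{app:hyp} and~\ref{app:conn}. By induction, we can fill the sphere while maintaining \eqref{eq:iso} for any one proper subgroup of $K$, compatibly along chains of subgroups. At a point $x$, consider the elements $g$ for which one of these fillings nearly lands in $V'^g$. If they generate a proper subgroup, the filling belonging to that subgroup satisfies every constraint at $x$. Such local choices can be glued.

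It remains to avoid the event that these elements generate $K$. Its codimension exceeds $\dim V_K$, with the surplus supplied by $W$. General position would therefore suffice if the maps depended only on the direction of $x$ in $V_K$. They also depend on the component of $x$ in $V^K$ and on the distance to $V^K$. These extra variables form a hyperbolic space, on which bounded cocycles of high degree have bounded primitives. This removes the remaining obstructions, uniformly over all scales.
\end{proof}

\section{Constructing Universal $G$-Residual Flows}

\subsection{From Paths of Embeddings to Layers}

\begin{prop}\label{prop:layers}
Let $e_t:V\to Y$, $t\in[0,1]$, be equivariant maps between representations. Suppose that, for some $\kappa,C>0$,
\[
|e_t(x)-e_t(y)|\ge\kappa|x-y|,\qquad \Lip(e_t-e_s)\le C|t-s|.
\]
Then $e_1=\psi\circ e_0$ for a $G$-residual flow $\psi$ with $\lceil2C/\kappa\rceil$ layers, each with $\Lip(h)\le\frac12$.
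\end{prop}

\begin{proof}
If $|t-s|\le\kappa/(2C)$, the map $(e_t-e_s)\circ e_s^{-1}$ is equivariant and $\frac12$-Lipschitz on the invariant set $e_s(V)$. Kirszbraun's theorem extends it to a $\frac12$-Lipschitz map $\tilde h:Y\to Y$. The average $h=|G|^{-1}\sum_g g^{-1}\circ\tilde h\circ g$ is an equivariant $\frac12$-Lipschitz extension, and $(\mathrm{id}+h)\circ e_s=e_t$. Now divide $[0,1]$ into equal steps.
\end{proof}

The polygonal path through $(x,0)$, $(x,\phi(x))$, $(\phi(x),\phi(x))$ and $(\phi(x),0)$ gives universality with padding $V$. This is the direct repair mentioned in the introduction.

\subsection{Representation Capabilities with Fixed Symmetric Padding}

\begin{theorem}\label{thm:main}
Let $\sep(W)\ge\ell+2$; for example, $W=\R[G]^{\oplus(\ell+2)}$. Let $V$ be any representation of $G$, let $n=\dim V$, and let $L\ge1$. There is $T=T(V,W,L)$ such that every equivariant $L$-bi-Lipschitz map $\phi:V\to V$ is represented, with padding $W\oplus\R^{2n}$, by a $G$-residual flow with $T$ layers, each with $\Lip(h)\le\frac12$.
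\end{theorem}

\begin{proof}
There are an invariant Lipschitz map $\mu:V\to\R^{2n}$ and $\alpha>0$ with
\[
|\mu(x)-\mu(y)|\ge\alpha\min_{g\in G}|gx-y|.
\]
Indeed, for generic $w_1,\dots,w_{2n}\in V$, the map $x\mapsto(\max_g\langle x,gw_j\rangle)_j$ separates orbits \cite[Corollary~13]{cahill}. Every orbit-separating map of this form is bi-Lipschitz on $V/G$ \cite[Corollary~1.5]{balan}. (For $n=1$, use $x$ or $|x|$.)

Let $\Lambda$ be the set of all equivariant $L$-bi-Lipschitz maps of $V$. The family $f_1(\phi,x)=\iota\phi(x)$ lies in $I_G$, with $c=1/L$. Theorem~\ref{thm:conn} gives a polygonal path $f_t$ in $I_G$ from $f_0=\iota$ to $f_1$. Adding an equivariant $\delta$-Lipschitz map lowers the constant in \eqref{eq:iso} by at most $\delta$. By compactness, one constant $c$ therefore serves for all $t$. Also $\Lip(f_t)\le L'$ for some $L'$.

Given $x,y\in V$, choose $g$ to minimize $d=|gx-y|$. Then
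\[
c|x-gx|\le|f_t(x)-f_t(gx)|\le|f_t(x)-f_t(y)|+L'd,
\]
and hence
\[
|x-y|\le\frac1c|f_t(x)-f_t(y)|+\frac{1+L'/c}{\alpha}\,|\mu(x)-\mu(y)|.
\]
So the maps $(f_t,\mu)$ have a common lower Lipschitz bound. The same holds for $(\iota,t\mu)$ and for $(\iota\phi,(1-t)\mu)$, by their first components. Concatenating the three paths gives a polygonal path from $(\iota,0)$ to $(\iota\phi,0)$. It satisfies the hypotheses of Proposition~\ref{prop:layers} with constants independent of $\phi\in\Lambda$.
\end{proof}

For abelian groups, Theorems~\ref{thm:no} and~\ref{thm:main} together identify the feature types that a universal padding needs.

\begin{corollary}\label{cor:abelian}
For a representation $W$ of a finite abelian group $G$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every equivariant bi-Lipschitz diffeomorphism of every representation is represented with padding $W^{\oplus k}\oplus\R^m$ for some $k$ and $m$.
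\item[(ii)] $W^H\ne W^K$ whenever $H<K\le G$.
\item[(iii)] Every equivariant bi-Lipschitz map of every representation $V$ is represented with padding $W^{\oplus(\ell+2)}\oplus\R^{2\dim V}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(i) is immediate. For $H<K$, some character of $G/H$ is nontrivial on $K/H$. Thus Theorem~\ref{thm:no}(b) gives (i)$\Rightarrow$(ii).
\end{proof}

For $G=(C_2)^\ell$, condition (ii) forces every nontrivial character to occur in $W$. So $|G|-1$ non-invariant coordinates are necessary, and the $(\ell+2)(|G|-1)$ supplied by regular representations are optimal up to a logarithmic factor. Other groups need fewer. For $C_4$ we have $\ell=2$, and four sign characters with two copies of the rotation plane have separation $4$. These are the eight coordinates of the introduction.

\begin{remark}[Smooth layers]
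Convolving each $h$ with a radial mollifier preserves equivariance and the Lipschitz bound, and changes $h$ by a uniformly small amount. So $T$ smooth layers approximate $\phi$ uniformly on all of $V$, with $T$ independent of the accuracy.

Exact representation can require nonsmooth layers. Let $G$ be dihedral of order $10$, with planar irreducible representations $\rho_1,\rho_2$. Then $W=(\rho_1\oplus\det\rho_1)^{\oplus4}$ has separation $4=\ell+2$, so Theorem~\ref{thm:main} represents $-\mathrm{id}$ on $V=\rho_2$. But at a $G$-fixed point, the Jacobian of a $C^1$ layer acts on the single copy of $\rho_2$ by a scalar in $(0,2)$. A product of such scalars cannot be $-1$.
\end{remark}

\section{Related Work}

Zhang et al.\ \cite{zhang} established universality of residual flows on a space of doubled dimension, and the construction in \cite{bose} follows theirs. Andersdotter et al.\ \cite{andersdotter} study universality of equivariant neural ODEs augmented to the tangent bundle, which for a representation amounts to padding with a copy of it. To our knowledge, no earlier universality theorem for equivariant layers bounds the non-invariant part of the padding independently of the input. Bi-Lipschitz invariants \cite{cahill,balan} were developed for invariant learning. Here they reduce an isotopy problem to a problem about isovariant homotopy.

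Deforming equivariant maps to isovariant ones is a classical subject. It is usually studied under the Gap Hypothesis, which asks each stratum to have roughly less than half the dimension of the larger ones \cite{schultz}. Theorem~\ref{thm:conn} makes no assumption on the strata of $V$. Klang and Yeakel \cite{klang} prove isovariant Blakers--Massey and Freudenthal theorems, the latter for suspension by trivial representations. Our theorem concerns adding a nontrivial representation to the target alone, and it includes Lipschitz control.

Several ingredients of the proof are borrowed. The dimension count is modelled on the general position proof of homotopy excision \cite{tomdieck}. Cutting off a homotopy in its time variable is a standard device for flexible sheaves \cite{gromov}. Lipschitz obstruction theory on hyperbolic space appears in \cite{dranishnikov}. Rounding real primitives and using finitely many local models are techniques found in \cite{cdmw}. Lemma~\ref{lem:hyp} is an equivariant, relative form of these last ideas.

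\section{Conclusion}

Invariant padding does not make $G$-residual flows universal, but a non-invariant part that depends only on the group does. Our result concerns the symmetry of the padding and not its total width, since it also uses $2\dim V$ invariant coordinates. The depth bound is not explicit, and the residual branches are arbitrary equivariant contractions. We do not know whether a number of regular representations independent of $G$ suffices, or whether the theorem extends to compact groups of positive dimension.

\appendix

\section{Deformations over Hyperbolic Space}\label{app:hyp}

Let $E$ be a representation of a finite group $\Gamma$. Put $\HH=\Lambda\times E\times(0,\infty)$, with $\Gamma$ acting on $E$, and give each copy of $E\times(0,\infty)$ the hyperbolic metric $(|da|^2+dr^2)/r^2$. Products carry product metrics. As before, ``Lipschitz'' means Lipschitz on each copy with a common constant. A map is \emph{tame into} an open set $O$ if it is Lipschitz and its image lies in a compact subset of $O$.

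\begin{lemma}\label{lem:hyp}
Let $O'\subset O$ be invariant open subsets of a representation $Z$ of $\Gamma$, and let $\Delta$ be a $p$-simplex with trivial action. Suppose that for every $J\le\Gamma$, the sets $O^J$ and $O'^J$ are nonempty and simply connected, and the pair $(O^J,O'^J)$ is $(p+2)$-connected. Let $z:\HH\times\Delta\to Z$ be equivariant and tame into $O$, with restriction to $\HH\times\partial\Delta$ tame into $O'$.

Then there is an equivariant homotopy, tame into $O$ and stationary on $\HH\times\partial\Delta$, from $z$ to a map that is tame into $O'$.
\end{lemma}

\begin{proof}
We make two reductions. First, $E$ is an orthogonal summand of a permutation representation. By composing with the projection and restricting at the end, we may assume that $E=\R^d$ and that $\Gamma$ permutes coordinates.

Second, on $\HH\times\partial\Delta$ the homotopy need only be tame into $O'$. It can then be made stationary there by precomposing with a Lipschitz map $\rho$ of $\Delta\times[0,1]$ to itself. Take $\rho(y,t)=(y,0)$ if $t=0$ or $y\in\partial\Delta$, with $\rho(\Delta\times\{1\})$ contained in the union of the top and the sides.

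\xhdr{Finite maps} Tile $\R^d\times(0,\infty)$ by the boxes
\[
2^j\big((w+[0,1]^d)\times[1,2]\big),\qquad j\in\mathbb Z,\ w\in\mathbb Z^d.
\]
Dividing the bottom of each box into the tops of the boxes below it gives a cell complex. Take its product with $\Delta$, and cone every cell from its centre in order of increasing dimension. This triangulates $X=\HH\times\Delta$ invariantly. Order the vertices of each simplex by the dimensions of their cells. The group preserves this order, so fixed sets are subcomplexes. There are finitely many simplices up to translations and dilations of $\HH$, which are isometries. Barycentric coordinates on the simplices are therefore uniformly bi-Lipschitz.

Call a continuous map on $X$ \emph{finite} if its restrictions to simplices, read in ordered barycentric coordinates, form a finite set of PL maps. Define finite homotopies in the same way, using the prisms $\sigma\times[0,1]$. A finite map or homotopy with values in an open set is tame into that set. A finite equivariant homotopy of the restriction of a finite equivariant map to an invariant subcomplex extends over $X$ without acquiring new values. To extend it, use one fixed PL retraction of a prism onto its bottom and sides in each dimension.

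We may assume that $z$ is finite. To see this, subdivide barycentrically a large fixed number of times. Choose a finite invariant subset of $Z$ containing a fine net of a large ball in every $Z^J$. Round the vertex values equivariantly to this set, and interpolate. The result is finite and uniformly close to $z$. The linear homotopy to it is tame into $O$, and tame into $O'$ over $\partial\Delta$.

\xhdr{Obstruction cocycles} Treat the conjugacy classes of subgroups $J\le\Gamma$ in order of decreasing size. When we reach $J$, the map $z$ already sends
\[
A=(\HH^J\times\partial\Delta)\cup\bigcup_{J'>J}X^{J'}
\]
into $O'^J$. Let $\overline\Gamma$ be the normalizer of $J$ in $\Gamma$ modulo $J$. It freely permutes the simplices of $X^J$ not in $A$. It suffices to deform $z|_{X^J}$ into $O'^J$ by a finite $\overline\Gamma$-equivariant homotopy in $O^J$ relative to $A$. Such a homotopy spreads to the conjugates of $X^J$ by equivariance. It then extends to $X$, stationary on $\HH\times\partial\Delta$ and on the fixed sets already treated.

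Suppose that the $(k-1)$-skeleton of $X^J$ maps into $O'^J$. If $k\le p+2$, each $k$-simplex can be pushed into $O'^J$ relative to its boundary. If $k\ge p+3$, the group $\pi_k(O^J,O'^J)$ is abelian and, by simple connectivity, independent of base points. The restrictions of $z$ to the $k$-simplices define the usual deformation cocycle \cite[Chapter~VI]{hu},
\[
o\in C^k\big(X^J,A;\pi_k(O^J,O'^J)\big).
\]
It is $\overline\Gamma$-equivariant and takes finitely many values. We show below that $o=\delta\beta$ for an equivariant relative cochain $\beta$ that also takes finitely many values.

Given $\beta$, deform $z$ on each $(k-1)$-simplex $\sigma$ outside $A$, relative to $\partial\sigma$, to another map into $O'^J$. Use a homotopy representing $\pm\beta(\sigma)$, with the sign that changes $o$ to $o-\delta\beta=0$. Every $k$-simplex can then be pushed into $O'^J$.

In both ranges of $k$, each choice is made on one simplex per orbit. It depends only on the current map on that simplex and, where relevant, on the value of $\beta$. So finitely many PL homotopies suffice. Since $X$ has finite dimension, the process ends with a finite map into $O'$.

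\xhdr{A primitive with finitely many values} Let $\Pi$ be the group generated by the values of $o$. It is a finitely generated abelian group on which $\overline\Gamma$ acts. All cochains below are equivariant and relative to $A$. The maps $(a,r)\mapsto(ta,r^t)$, $t\in[0,1]$, equivariantly deform the pair $(X^J,A)$ onto its intersection with $\Lambda\times\{(0,1)\}\times\Delta$. This has dimension $p$. So cocycles of degree greater than $p$ are coboundaries, for any coefficient module. In particular, $o=\delta\beta_0$ with $\beta_0$ taking values in $\Pi$.

Next we find a bounded primitive with values in $\Pi\otimes\R$. Let $\omega$ be the Whitney form of $o\otimes1$ \cite{whitney}. This is a closed, piecewise smooth, equivariant $k$-form that vanishes on $A$ and has integral $o(\tau)\otimes1$ over each $k$-simplex $\tau$. It is bounded, because $o$ takes finitely many values and there are finitely many shapes of simplices.

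The flow $\Phi_s(a,r,y)=(a,e^sr,y)$ preserves $X^J$ and $A$, commutes with $\overline\Gamma$, and has unit speed. It contracts the $E$-directions by $e^{-s}$ and preserves lengths in the other $p+1$ directions. Since $k>p+1$, the $k$-dimensional Jacobian of $\Phi$ on $[0,\infty)\times\sigma$ is $O(e^{-s})$, uniformly over $(k-1)$-simplices $\sigma$. Likewise, the volume of $\Phi_s(\tau)$ tends to zero for each $k$-simplex $\tau$. Hence
\[
\beta_1(\sigma)=-\int_{[0,\infty)\times\sigma}\Phi^*\omega
\]
is a bounded cochain, and Stokes' theorem gives $\delta\beta_1=o\otimes1$.

The cocycle $\beta_0\otimes1-\beta_1$ has degree $k-1>p$, so it equals $\delta\xi$ for some $\xi$. Round $\xi$ on orbit representatives to obtain a $\Pi$-valued cochain $\xi'$ with $\xi-\xi'\otimes1$ bounded. Put $\beta=\beta_0-\delta\xi'$. Then $\delta\beta=o$, and
\[
\beta\otimes1=\beta_1+\delta(\xi-\xi'\otimes1)
\]
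is bounded. As $\Pi$ is finitely generated, $\beta$ takes finitely many values.
\end{proof}

\section{Proof of Theorem~\ref{thm:conn}}\label{app:conn}

For $f\in\LL^K$, let $\|f\|_K$ be the least $C\geq0$ such that $|(1-g)f(x)|\le C|(1-g)x|$ for all $g\in K$ and $x$. This is a seminorm. It is at most $\Lip(f)$, because $(1-g)f(x)=f(x)-f(gx)$. The set $I_K$ is open for this seminorm, and the constant in \eqref{eq:iso} can be taken uniform on compact families.

It suffices to find a null-homotopy in $I_K^N$ that is continuous for $\|\cdot\|_K$. Indeed, seminorm balls are convex. Affine interpolation on a fine triangulation of the ball, refining the given one on its boundary, then gives a PL extension in $I_K^N$.

We use induction on $|K|$, for all $N$ at once. If $K$ acts trivially on $V$, then $I_K^N=\LL^N$ is convex. Assume therefore that $V_K\ne0$. Let $B$ be a triangulated sphere of dimension $i\le\nu(K)$, and let $F:B\to I_K^N$ be PL.

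\subsection{Filling for the proper subgroups}

Let $\mathcal P$ be the simplicial complex whose simplices are the chains of proper subgroups of $K$, the trivial subgroup included. Let $Q=\mathcal P*B$ be the join. The group $N$ acts on $\mathcal P$ by conjugation and trivially on $B$. Label each vertex of $\mathcal P$ by itself and each vertex of $B$ by $K$. For $q\in Q$, let $m(q)$ be the smallest label on the smallest simplex containing $q$. For $g\in K$, the set
\[
Q_g=\{q\in Q:g\in m(q)\}
\]
is a subcomplex. It contains $B$ and is fixed pointwise by $g$.

We extend $F$ to an $N$-equivariant PL map $F:Q\to\LL$ with $F(q)\in I_{m(q)}$. Send the vertices of $\mathcal P$ to $\iota$, and treat one orbit of simplices at a time, in order of increasing dimension. Let $\sigma$ be the join of a chain $K_0<\dots<K_s$ with a possibly empty simplex of $B$. Then
\begin{equation}\label{eq:dim}
\dim\sigma\le s+1+i\le\nu(K_0)\le\ell.
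\end{equation}
The stabilizer $N_\sigma$ fixes $\sigma$ pointwise and contains $K_0$ as a normal subgroup. The boundary of $\sigma$ is mapped into $I_{K_0}^{N_\sigma}$. By \eqref{eq:dim} and the induction hypothesis, $F$ extends over $\sigma$ within this set. It then extends over the orbit of $\sigma$ by equivariance. Note that \eqref{eq:dim} also gives $\dim Q\le\ell$.

The map $F(q)\circ\pr_{V^K}$ takes values in $V'^{m(q)}$, so its seminorm $\|\cdot\|_{m(q)}$ is zero. Subtracting it from $F(q)$ preserves all the properties above and changes $F|_B$ by a homotopy in $I_K^N$. We may thus assume that every $F(q)$ vanishes on $V^K$.

Choose an invariant subdivision of $Q$ on whose simplices $F$ is affine. Let $Z$ be the finite-dimensional space of maps $\zeta:Q\to V'$ that are affine on these simplices. Give it the supremum norm and the action $(\gamma\zeta)(q)=\gamma\zeta(\gamma^{-1}q)$ of $N$. Let $S$ be the unit sphere of $V_K$, and let $\HH=\Lambda\times V^K\times(0,\infty)$. Write $\theta=(a,r)$ for its points, again suppressing the index. Define $z:\HH\times S\to Z$ by
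\begin{equation}\label{eq:z}
F(q)(a+ru)=r\,z(\theta,u)(q).
\end{equation}
The Euclidean metric on $V\setminus V^K$ is $r^2$ times the product metric. So Lipschitz maps vanishing on $V^K$ correspond, on division by $r$, exactly to bounded Lipschitz maps on $\HH\times S$.

Call a map $z:\HH\times S\to Z$ \emph{admissible} if it is $N$-equivariant, bounded and Lipschitz, and for some $c>0$
\begin{equation}\label{eq:adm}
|(1-g)\,[z(\theta,u)(q)]|\ge c\,|(1-g)u|\qquad(g\in K,\ q\in Q_g).
\end{equation}
Our $z$ is admissible, by compactness of $Q$. Conversely, every admissible map defines a PL map $B\to I_K^N$ through \eqref{eq:z}.

\subsection{Counting dimensions}

For $\zeta\in Z$ and $g\in K$, put $d_g(\zeta)=\min_{q\in Q}|(1-g)\zeta(q)|$. For $H<K$, define
\begin{align*}
\Sigma&=\{\zeta\in Z:\text{the elements $g\in K$ with $d_g(\zeta)=0$ generate $K$}\},\\
O_H&=\{\zeta\in Z^H:\zeta(q)\notin V'^g\text{ for all }g\in K\setminus H,\ q\in Q_g\}.
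\end{align*}
The set $\Sigma$ is closed and $N$-invariant. The set $O_H$ is open in $Z^H$, and $\gamma O_H=O_{\gamma H\gamma^{-1}}$ for $\gamma\in N$. Both sets are semialgebraic.

\begin{lemma}\label{lem:count}
Let $u\in S$, $H=K_u$ and $H\le J\le N_u$. In $Z^J$, the complement of $O_H$ has codimension at least $3$, and $\Sigma\cap Z^J$ has codimension at least $\dim(V_K)^J+2$.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_s\in K$ be such that the groups $J_j=\langle J,g_1,\dots,g_j\rangle$ increase strictly from $J_0=J$. For fixed $q_1,\dots,q_s\in Q$, the conditions $\zeta(q_j)\in V'^{g_j}$ are linear in $\zeta\in Z^J$. The constant maps form a copy of $V'^J$ in $Z^J$, on which these conditions cut out $V'^{J_s}$. Their rank is therefore at least
\[
\dim V'^J-\dim V'^{J_s}\ge\dim V^J-\dim V^{J_s}+s(\ell+2).
\]
The points $q_j$ contribute at most $s\ell$ parameters. So the set of $\zeta\in Z^J$ with $d_{g_1}(\zeta)=\dots=d_{g_s}(\zeta)=0$ has codimension at least
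\begin{equation}\label{eq:codim}
\dim V^J-\dim V^{J_s}+2s.
\end{equation}

If $\zeta\in Z^J\setminus O_H$, then $d_g(\zeta)=0$ for some $g\in K\setminus H$. This $g$ moves $u\in V^J$, so \eqref{eq:codim} with $s=1$ is at least $3$. If $\zeta\in\Sigma\cap Z^J$, we can choose elements $g_j$ with $d_{g_j}(\zeta)=0$ and $J_s=JK$. Here $s\ge1$, because $K$ does not fix $u$. Since $K$ is normal in $N$, we have $V^J=V^{JK}\oplus(V_K)^J$, and \eqref{eq:codim} gives the second bound. In both cases there are only finitely many choices of the $g_j$.
\end{proof}

\subsection{Avoiding $\Sigma$}

Say that $z$ is \emph{good over} $S'\subset S$ if its restriction to $\HH\times S'$ is tame into $Z\setminus\Sigma$. We deform $z$ through admissible maps until it is good over $S$. Put $S_j=\{u\in S:|K_u|\ge j\}$, so that $S_{|K|}$ is empty and $S_1=S$. Suppose that $z$ is good over $S_{j+1}$. Being Lipschitz, it is good over the $3\eta$-neighbourhood of $S_{j+1}$ for some $\eta>0$.

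\xhdr{Deformation on a stratum} Triangulate $S$ with mesh less than $\eta$, by radially projecting an iterated barycentric subdivision of the boundary of an $N$-invariant polytope. Stabilizers of simplices then fix them pointwise, and each $S_j$ is a subcomplex. Let $M$ be the union of the closed simplices of $S_j$ that miss $S_{j+1}$. Let $M'$ be the union of the closed simplices of $M$ that meet the closed $2\eta$-neighbourhood of $S_{j+1}$. Then $z$ is good over $M'$ and over $S_j\setminus M$, and the latter set is at distance at least $\eta$ from $M\setminus M'$.

The set $M$ is the disjoint union of the compact sets $M_H=\{u\in M:K_u=H\}$, where $|H|=j$. By \eqref{eq:adm}, the restriction of $z$ to $\HH\times M_H$ is tame into $O_H$.

Let $\Delta$ be a $p$-simplex of $M_H$, with stabilizer $\Gamma\le N$. Then $H=\Gamma\cap K$ is normal in $\Gamma$. For $J\le\Gamma$ we have $(Z^H)^J=Z^{JH}$ and $\dim(V_K)^{JH}\ge p+1$. By Lemma~\ref{lem:count}, the complement of $O_H$ in $Z^{JH}$ has codimension at least $3$, and $\Sigma$ has codimension at least $p+3$ there. By general position, the pair $(O,O')=(O_H,O_H\setminus\Sigma)$ in $Z^H$ satisfies the connectivity hypotheses of Lemma~\ref{lem:hyp}.

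Apply that lemma to the finitely many orbits of simplices of $M$ not in $M'$, in order of increasing dimension. Extend each homotopy over the higher simplices by retractions of prisms. We obtain an $N$-equivariant homotopy $\Psi_t:\HH\times M\to Z$ that starts at $z$ and is stationary over $M'$. Over each $M_H$ it is tame into $O_H$, and $\Psi_1$ is good over $M$. Put
\[
D(\theta,v,t)=\Psi_t(\theta,v)-z(\theta,v)\quad(v\in M),\qquad D(\theta,v,t)=0\quad(v\in S_j\setminus M).
\]
Then $D$ is equivariant, bounded and Lipschitz on $\HH\times S_j\times[0,1]$.

\xhdr{Extension off the stratum} Choose $\delta\in(0,1)$ so small that the closed $\delta$-neighbourhoods of the sets $M_H$ in $S$ are disjoint, and that no $g\in K\setminus H$ fixes a point in the neighbourhood of $M_H$. For $u$ in that neighbourhood, let $v(u)$ be the nearest point of $S\cap V^H$, and let $\chi(u)=1-\operatorname{dist}(u,M_H)/\delta$. Define
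\[
z_t(\theta,u)=z(\theta,u)+D\big(\theta,v(u),t\chi(u)\big),
\]
and set $z_t=z$ outside these neighbourhoods. This homotopy is equivariant, bounded and Lipschitz.

We check \eqref{eq:adm} for $z_t$. We may assume that the added term is nonzero, so that $v(u)\in M_H$. Let $q\in Q_g$.
\begin{itemize}
\item Suppose $g\in H$. The added term lies in $Z^H$ and $g$ fixes $q$, so its value at $q$ lies in $V'^g$. The left side of \eqref{eq:adm} is unchanged.
\item Suppose $g\notin H$. Tameness into $O_H$ gives $|(1-g)[\Psi_s(\theta,v)(q)]|\ge c'$ for all $s$, $\theta$ and $v\in M_H$, with $c'>0$ independent of $q$ and $\delta$. Now $z_t(\theta,u)$ is within $\delta\Lip(z)$ of $\Psi_{t\chi(u)}(\theta,v(u))$. For small $\delta$, the left side of \eqref{eq:adm} is therefore at least $c'/2\ge(c'/4)|(1-g)u|$.
\end{itemize}
So each $z_t$ is admissible. In the second case $|(1-g)u|$ is bounded below. The same two cases thus give, for $q\in B$ and $g\in K$,
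\[
|(1-g)[(z_t-z_{t'})(\theta,u)(q)]|\le C|t-t'|\,|(1-g)u|.
\]
Hence $z_t$ induces a $\|\cdot\|_K$-continuous homotopy of the map $B\to I_K^N$.

Over $M$ we have $z_1=\Psi_1$. If $u\in S_j\setminus M$ lies in the neighbourhood of $M_H$, then $K_u\le H$ and $|K_u|\geq j$, so $K_u=H$ and $v(u)=u$. Thus $z_1=z$ over $S_j\setminus M$, and $z_1$ is good over $S_j$. By downward induction on $j$, we may assume that $z$ is admissible and good over $S$.

\subsection{Selecting a filling at each point}

The image of $z$ now lies in a compact invariant set $\mathcal C\subset Z\setminus\Sigma$. Let $K(\zeta,s)$ be the subgroup generated by the elements $g\in K$ with $d_g(\zeta)\le s$. By compactness, there is $\varepsilon>0$ such that $K(\zeta,2\varepsilon)<K$ for all $\zeta\in\mathcal C$. The groups $K(\zeta,s)$ with $s\in[\varepsilon,2\varepsilon]$ form a chain. Let $\lambda(\zeta)\in\mathcal P$ be the point whose barycentric coordinate at the vertex $K'$ is
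\[
\varepsilon^{-1}\operatorname{length}\{s\in[\varepsilon,2\varepsilon]:K(\zeta,s)=K'\}.
\]
The map $\lambda:\mathcal C\to\mathcal P$ is $N$-equivariant. It is also Lipschitz. Indeed, each $d_g$ is Lipschitz, and $K(\zeta,s)\ne K(\zeta',s)$ only if $s$ lies between $d_g(\zeta)$ and $d_g(\zeta')$ for some $g$.

For $b\in B$ and $t\in[0,1]$, define $f_{b,t}$ to be zero on $V^K$, and elsewhere by
\[
f_{b,t}(a+ru)=r\,\zeta(q),\qquad\text{where }\zeta=z(\theta,u),\quad q=(1-t)b+t\lambda(\zeta)\in Q.
\]
The function $\zeta(q)$ of $(\theta,u)$ is equivariant, bounded and Lipschitz, so $f_{b,t}\in\LL^N$. We show that $f_{b,t}\in I_K^N$, and that it is a Lipschitz function of $(b,t)$ for $\|\cdot\|_K$.

Fix $(\theta,u)$ and $g\in K$. Since $g$ fixes $\theta$ and every point of $Q_g$,
\begin{equation}\label{eq:upper}
(1-g)\zeta(q')=\big(z(\theta,u)-z(\theta,gu)\big)(q')\qquad(q'\in Q_g).
\end{equation}
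The element $z(\theta,u)-z(\theta,gu)$ of $Z$ has norm $O(|(1-g)u|)$. As $Z$ is finite-dimensional, its Lipschitz constant on $Q$ is also $O(|(1-g)u|)$. There are two cases.
\begin{itemize}
\item Suppose $d_g(\zeta)\le\varepsilon$. Every subgroup in the support of $\lambda(\zeta)$ contains $g$, so $q\in Q_g$ for all $(b,t)$. Then \eqref{eq:adm} gives $|(1-g)\zeta(q)|\ge c|(1-g)u|$. By \eqref{eq:upper}, the function $(b,t)\mapsto(1-g)\zeta(q)$ has Lipschitz constant $O(|(1-g)u|)$.
\item Suppose $d_g(\zeta)>\varepsilon$. Then $|(1-g)\zeta(q)|>\varepsilon\ge(\varepsilon/2)|(1-g)u|$. Applying \eqref{eq:upper} at a point of $B$ shows that $|(1-g)u|$ is bounded below by a positive constant. The function $(b,t)\mapsto(1-g)\zeta(q)$ has Lipschitz constant $O(1)$, which is therefore again $O(|(1-g)u|)$.
\end{itemize}
All constants are independent of $(\theta,u)$, and $(1-g)(a+ru)=r(1-g)u$. This proves both claims.

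At $t=0$, the map $b\mapsto f_{b,0}$ is the sphere defined by $z$, which is homotopic in $I_K^N$ to the given one. At $t=1$, it does not depend on $b$. The given sphere is therefore null-homotopic in $I_K^N$, which completes the induction. The last assertion of the theorem is the case $K=N=G$, $i=0$. \qed

\end{document}
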